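# Fourth-Order Local Bits-Back Coding for Smooth Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Local bits-back coding turns a flow model into a lossless compressor by attaching to it two Gaussians of small scale $\sigma$, at a cost of $O(\sigma^2)$ in codelength. We ask how small this cost can be made by choosing the Gaussians better. We consider smooth bi-Lipschitz flows, data drawn from the model, and Gaussian encoders that converge smoothly, with a nondegenerate noise shape, as $\sigma\to0$. For each noise shape we find the optimal coefficient of $\sigma^2$ and, when it vanishes, the optimal coefficient of $\sigma^4$. With isotropic noise on the data, order two is the best possible for every non-affine flow. If the flow is the gradient of a convex function, noise shaped by its Hessian gives order four, and the optimal constant is a mean squared Schwarzian derivative. No flow and no noise shape does better with one pair of Gaussians, unless the density belongs to a finite-dimensional family of real-analytic ones. Applied layer by layer on a grid of width $h$, our code has redundancy $O(h^4\log^2(1/h))$ for smooth monotone coupling layers with slopes bounded above and below, and $O(h^6\log^3(1/h))$ for affine ones. Codes that ignore the prior can be forced to pay $\Omega(h^2)$, already in one dimension.

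## 1 Introduction

Bits-back coding compresses data at the evidence lower bound of a latent variable model [21]. A flow model has an exact likelihood, but it has no latent noise for a bits-back coder to work with. Ho, Lohn and Abbeel [11] supplied that noise artificially. For a flow $f$ with Jacobian $J$, their *local bits-back coding* uses
$$
q(z|x)=\mathcal N\big(f(x),\,\sigma^2JJ^\top\big),\qquad r(x|z)=\mathcal N\big(f^{-1}(z),\,\sigma^2I\big). \tag{1}
$$
They showed that the expected codelength is within $O(\sigma^2)$ of the one promised by the flow.

This error is paid for in precision. A small $\sigma$ requires a still finer grid, and a fine grid requires many auxiliary bits, about 40 per dimension in their experiments. Yet (1) is only one pair of Gaussians among many. Is $\sigma^2$ the true price of replacing a nonlinear map by two Gaussians? If not, which flows can avoid it?

We answer these questions for smooth bi-Lipschitz flows and smoothly converging encoders, as defined in Section 2.

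- **The optimal error.** For every flow and noise shape we determine the best coefficient of $\sigma^2$. It vanishes exactly when the noise shape is conserved along a certain family of curves. In that case we determine the best coefficient of $\sigma^4$ (Theorem 1).
- **Optimal transport gives order four.** If $f$ is the gradient of a convex function, replacing the covariances in (1) by $\sigma^2J$ and $\sigma^2J^{-1}$ and shifting the means reduces the error to $O(\sigma^4)$ at every datapoint (Theorem 2).
- **Barriers.** With isotropic $r$, no non-affine flow beats order two. With arbitrary noise shapes, no flow beats order four outside a finite-dimensional family (Theorem 4).
- **Less precision.** For compositions of smooth coupling layers with slopes bounded above and below, redundancy $\eta$ on data from the model needs only $(\frac14+o(1))\log_2\frac1\eta$ bits of precision, or $(\frac16+o(1))\log_2\frac1\eta$ if the layers are affine (Theorem 3). Codes built without reference to the prior, as in [11, 24], can require $\frac12\log_2\frac1\eta-O(1)$ bits (Proposition 6).

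A pair of Gaussians is also a variational autoencoder (VAE). Theorems 1, 2 and 4 therefore also describe how fast a Gaussian VAE with as many latent as data dimensions can close its gap as its noise shrinks. All results are asymptotic for a fixed flow, and we report no experiments.

## 2 Preliminaries

Logarithms are natural. Constants may depend on the dimension, the flow and the noise metric. For a symmetric matrix $A$ we write $A(u,v)=u^\top Av$.

**Flow models.** A smooth function is *tame* if it and each of its derivatives grow at most polynomially. A *flow* is a tame diffeomorphism $f$ of $\mathbb R^d$ such that $J$ and $J^{-1}$ are bounded. Its prior $\nu$ is the standard Gaussian density, and its density is $p(x)=\nu(f(x))\,|\det J(x)|$.

**Gaussian codes.** A *Gaussian code* consists of an encoder distribution $q(z|x)$ and a decoder distribution $r(x|z)$, both nondegenerate Gaussians on $\mathbb R^d$ with measurable parameters. To send $x$, one decodes $z$ from auxiliary bits using $q$, encodes $x$ using $r$, and encodes $z$ using $\nu$. As usual, we take the auxiliary bits to be uniformly random and neglect the overhead of the entropy coder. The net codelength then exceeds that of the flow by
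$$
\ell(x,z)=\log\frac{Q(x,z)}{P(x,z)},\qquad Q=p(x)\,q(z|x),\qquad P=\nu(z)\,r(x|z).
$$
The *redundancy* is the average of this excess over data from the model:
$$
R=\mathbb E_Q\,\ell=D_{\mathrm{KL}}(Q\,\|\,P).
$$
Equivalently, $R$ is the expected negative evidence lower bound minus the entropy of $p$. We introduce the grid in Section 3.3.2.

**Noise metrics.** The shape of the noise is described by a *noise metric*: a tame field $g(x)$ of positive definite matrices with $g$ and $g^{-1}$ bounded. It is the precision of the noise in data coordinates. In latent coordinates that precision is
$$
\Lambda(x)=J^{-\top}gJ^{-1}.
$$
A family of Gaussian codes indexed by $\sigma\to0$ has *type $(f,g)$* if
$$
q(z|x)=\mathcal N\big(f_\sigma(x),\,\sigma^2\Lambda_\sigma(x)^{-1}\big),
$$
where $f_\sigma\to f$ and $\Lambda_\sigma\to\Lambda$ in $C^5$ on compact sets. No rate of convergence is assumed, and the Gaussian decoders are arbitrary. The code (1) has type $(f,I)$.

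## 3 Langevin bits-back coding

We first identify the part of $Q$ that no Gaussian decoder can fit. We then construct codes that lose nothing else, and specialize them to concrete flows.

### 3.1 The cubic and quartic defects

Fix $z=f(y)$. As a function of $x$, the dominant term of $\log Q$ is $-D(x,z)/\sigma^2$, where
$$
D(x,z)=\tfrac12\Lambda_x\big(z-f(x),\,z-f(x)\big).
$$
Let a prime denote differentiation at $y$ along a fixed vector $v$, so that $f'=Jv$. Multiplying out the Taylor series of $f$ and $\Lambda$ gives
$$
D\big(y+v,f(y)\big)=\tfrac12g(v,v)+S(v)+T(v)+O(|v|^5), \tag{2}
$$
with
$$
\begin{aligned}
S(v)&=\tfrac12\Lambda'(f',f')+\tfrac12\Lambda(f',f''),\\
T(v)&=\tfrac14\Lambda''(f',f')+\tfrac12\Lambda'(f',f'')+\tfrac18\Lambda(f'',f'')+\tfrac16\Lambda(f',f''').
\end{aligned}\tag{3}
$$
Since $\log P$ is quadratic in $x$, it cannot reproduce the cubic form $S$ or the quartic form $T$. We write $|S|$ and $|T|$ for the Frobenius norms of their symmetric coefficient tensors in a $g$-orthonormal basis.

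The cubic form has a geometric meaning. Put $\Gamma(u,v)=J^{-1}\partial_u\partial_vf$. Differentiating $g(v,v)=\Lambda(f',f')$ shows that
$$
2S(v)=g'(v,v)-g\big(v,\Gamma(v,v)\big). \tag{4}
$$
Hence $S\equiv0$ if and only if $g(\dot x,\dot x)$ is constant along every solution of
$$
\ddot x=-\tfrac12\Gamma(\dot x,\dot x). \tag{5}
$$
These curves lie halfway between the straight lines of data space, $\ddot x=0$, and those of latent space, $\ddot x=-\Gamma(\dot x,\dot x)$. In geometric terms, $g$ must be a Killing tensor for the average of the two flat connections.

### 3.2 The optimal redundancy

The diffusion with covariance $g^{-1}$ that is reversible with respect to $p$ has generator
$$
\mathcal L=\frac1{2p}\operatorname{div}\big(p\,g^{-1}\nabla\,\cdot\,\big)=\tfrac12\sum_{j,k}g^{jk}\partial_j\partial_k+b\cdot\nabla,\qquad b=\frac{\operatorname{div}(p\,g^{-1})}{2p},
$$
where $g^{jk}$ are the entries of $g^{-1}$. Our *Langevin code* takes one Euler step of this diffusion in each direction. The encoder steps in latent coordinates and the decoder in data coordinates:
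$$
\begin{aligned}
q(z|x)&=\mathcal N\big(f(x)+\sigma^2\mathcal Lf(x),\ \sigma^2\Lambda(x)^{-1}\big),\\
r(x|z)&=\mathcal N\big(y+\sigma^2b(y),\ \sigma^2g(y)^{-1}\big),\qquad y=f^{-1}(z).
\end{aligned}\tag{6}
$$

**Theorem 1.** *Let $f$ be a flow and $g$ a noise metric.*

*(a) Every family of type $(f,g)$ satisfies*
$$
\liminf_{\sigma\to0}R/\sigma^2\ \ge\ 3\,\mathbb E_p|S|^2 .
$$
*For the Langevin code, $R/\sigma^2$ converges to this value.*

*(b) If $S\equiv0$, every family of type $(f,g)$ satisfies*
$$
\liminf_{\sigma\to0}R/\sigma^4\ \ge\ 12\,\mathbb E_p|T|^2 .
$$
*For the Langevin code with a corrected Gaussian decoder, $R/\sigma^4$ converges to this value.*

*(c) If $S\equiv0$, the Langevin code satisfies, for all $x$ and all $\sigma\le1$,*
$$
\big|\mathbb E_{z\sim q(\cdot|x)}\,\ell(x,z)\big|\le C\sigma^4(1+|x|)^C .
$$

The proof is in Appendix A. Part (c) does not require the data to follow the model, so it compares directly with the pointwise $O(\sigma^2)$ bound of [11]. The same calculation shows that the redundancy of (1) is of order exactly $\sigma^2$ for every flow.

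### 3.3 Concrete codes

#### 3.3.1 Optimal transport flows

The condition $S\equiv0$ imposes $\binom{d+2}{3}$ equations on the $\binom{d+1}{2}$ entries of $g$, so it is overdetermined when $d\ge2$. It nevertheless has a solution whenever $f$ is the gradient of a convex function. These are the optimal transport maps for quadratic cost [3], and they can be trained directly as flows [13].

**Theorem 2.** *Let $f=\nabla\varphi$ be a flow with $\varphi$ convex, and let $g=J$. Then $S\equiv0$, and the Langevin code is*
$$
\begin{aligned}
q(z|x)&=\mathcal N\big(f(x)+\tfrac{\sigma^2}2\nabla\log p(x),\ \sigma^2\,\nabla f(x)\big),\\
r(x|z)&=\mathcal N\big(f^{-1}(z)+\tfrac{\sigma^2}2\nabla\log\nu(z),\ \sigma^2\,\nabla (f^{-1})(z)\big).
\end{aligned}\tag{7}
$$
*The optimal coefficient of $\sigma^4$ among families of type $(f,J)$ is $\frac1{12}\mathbb E_p|\mathrm{Sch}|^2$, where*
$$
\mathrm{Sch}(v)=v\cdot f'''-\tfrac32\,J^{-1}(f'',f'').
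$$
*This coefficient is positive unless $f$ is affine.*

*Every density $p=e^{-V}$ with $V$ tame and $\alpha I\preceq\nabla^2V\preceq\beta I$, for some $0<\alpha\le\beta$, is the density of such a flow.*

In one dimension, the optimal redundancy involves the classical Schwarzian derivative:
$$
\frac{\sigma^4}{12}\,\mathbb E_p\left[\frac1{f'^2}\Big(\frac{f'''}{f'}-\frac32\frac{f''^2}{f'^2}\Big)^2\right]+o(\sigma^4).
$$

*Proof.* Both terms on the right of (4) equal $\partial_v^3\varphi$, so $S\equiv0$.

The matrix $pJ^{-1}$ is $\nu\circ f$ times the cofactor matrix of $J$, which is divergence free. Therefore $b=\frac12(\nabla\log\nu)\circ f$. It follows that
$$
\mathcal Lf=Jb+\tfrac12\nabla\log\det J=\tfrac12\nabla\log p,
$$
which gives (7).

Next put $A=v\cdot f'''$ and $B=J^{-1}(f'',f'')$. Differentiating $\Lambda=J^{-1}$ gives
$$
\Lambda''(f',f')=2B-A,\qquad\Lambda'(f',f'')=-B,\qquad\Lambda(f'',f'')=B,\qquad\Lambda(f',f''')=A.
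$$
Thus $T=-\mathrm{Sch}/12$, and Theorem 1(b) gives the coefficient. If it is zero, then $A=\frac32B\ge0$ everywhere. The bounded function $t\mapsto v^\top J(x+tv)v$ is then convex, hence constant. So $A=B=0$, and $f$ is affine.

The last assertion follows from regularity theory for optimal transport (Appendix B.1). ∎

#### 3.3.2 Compositions of flows

Most flows in use are compositions $f=f_K\circ\cdots\circ f_1$ of simple layers. As in [11, 15], we code one layer at a time.

A *layer* is a tame diffeomorphism with tame inverse that keeps some coordinates fixed, possibly none, and moves the others. We require its Jacobian $J_i$ in the moving coordinates, and the inverse of $J_i$, to be bounded. We allow two kinds of layer.

- In an *affine layer*, $J_i$ does not depend on the moving coordinates. Examples are additive and affine couplings and invertible convolutions. We take $g=I$.
- In a *transport layer*, $J_i$ is symmetric and positive definite. Examples are elementwise increasing maps and couplings. We take $g=J_i$.

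Let $p_K=\nu$ and $p_{i-1}=(p_i\circ f_i)\,|\det J_i|$, so that $p_0$ is the model density. Let $q_i,r_i$ be the Langevin code (6) in the moving coordinates of layer $i$, with $p_{i-1}$ in place of $p$.

To discretize, factor each Gaussian into one-dimensional conditionals, restrict each to $h\mathbb Z$, and renormalize it. The prior and the data distribution are $\nu$ and $p_0$, restricted to $h\mathbb Z^d$ and renormalized. The redundancy is now the divergence between the encoder's and the decoder's laws of $(z_0,\dots,z_K)$.

> **Algorithm 1: Langevin bits-back encoding for compositions**
>
> Input: data $z_0\in h\mathbb Z^d$, layers $f_1,\dots,f_K$, noise level $\sigma$.
>
> 1. For $i=1,\dots,K$: decode $z_i$ using $q_i(\cdot\,|z_{i-1})$, then encode $z_{i-1}$ using $r_i(\cdot\,|z_i)$. Fixed coordinates are copied.
> 2. Encode $z_K$ using the prior.
>
> The receiver runs these steps backwards, exchanging encoding and decoding.

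**Theorem 3.** *For every composition of affine and transport layers there is a constant $C_0$ with the following property. With $\sigma=C_0h\sqrt{\log(1/h)}$, Algorithm 1 has redundancy $O(h^4\log^2(1/h))$ as $h\to0$. If all layers are affine, the redundancy is $O(h^6\log^3(1/h))$.*

The proof is in Appendix B.2. For coupling layers all covariances are diagonal, so coding remains parallel over coordinates. The mean shifts do cost extra time. Each needs a gradient through the remaining layers, so a direct implementation uses $O(K^2)$ layer evaluations instead of $O(K)$.

## 4 Limits

Theorem 1 reduces lower bounds to the question of whether the equations $S\equiv0$ and $T\equiv0$ have solutions. The following results are proved in Appendix C.

**Theorem 4.** *Consider a family of Gaussian codes of type $(f,g)$.*

*(a) If the decoder has covariance $\sigma^2I$ and $f$ is not affine, then $\liminf R/\sigma^2>0$.*

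*(b) There is a composition $f$ of two additive coupling layers on $\mathbb R^2$ for which $\liminf R/\sigma^2>0$, whatever the noise metric and the family.*

*(c) If $\liminf R/\sigma^4=0$, then $f$ and $\Lambda$ are real-analytic, and they are determined by their derivatives of order at most two at the origin. If moreover $d=1$, then $f$ is affine.*

Part (b) gives a new reason to code layer by layer, which [11] introduced for speed. The flow in (b) is limited to order two by any single pair of Gaussians, while Theorem 3 codes it with order six.

By part (c), the densities that admit order greater than four are real-analytic and are described by finitely many real parameters. This holds even when the flow is chosen freely. Combining Theorems 1, 2 and 4 gives the exact order for the following densities.

**Corollary 5.** *Let $p=e^{-V}$, where $V$ is tame and not real-analytic, and $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$. Consider all families of all types $(f,g)$ such that $f$ has density $p$. Some family has $R=O(\sigma^4)$, and none has $R=o(\sigma^4)$. Among those with decoder covariance $\sigma^2I$, some family has $R=O(\sigma^2)$, and none has $R=o(\sigma^2)$.*

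Finally, the dependence of our codes on the prior cannot be removed, even by using non-Gaussian noise.

**Proposition 6.** *Let $d=1$, and let $f$ be a flow whose derivative takes a non-integer value. Let $q$ and $r$ be arbitrary Markov kernels on $h\mathbb Z$. Let $R_\pm$ be their redundancies for the discretized priors $\mathcal N(\pm1,1)$, each with data from the corresponding discretized model. Then $R_++R_-\ge ch^2$ for all small $h$, where $c>0$ depends only on $f$.*

## 5 Related work

The code (1), its $O(\sigma^2)$ analysis and the compositional algorithm are due to Ho, Lohn and Abbeel [11]. Gritsenko, Snoek and Salimans [10] concurrently used the same Gaussians to relate flows to VAEs. Integer discrete flows [12] round inside the model, and iFlow [24] replaces the Gaussians by faster uniform codes. The layer codes of [11, 24] are built from the layer alone, which is the restriction studied in Proposition 6. That proposition is analogous to Godunov's order barrier for linear monotone transport schemes [9]. Monte Carlo bits-back coding [19] reduces redundancy by enlarging the latent space, and our Gaussian lower bounds do not apply to it.

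Dai and Wipf [7] showed that Gaussian VAEs can close their gap as the noise vanishes. Reizinger et al. [17] identified the gap that persists in this limit when the encoder is diagonal. Shekhovtsov, Schlesinger and Flach [20] used a theorem of Arnold and Strauss [2] to characterize VAEs whose gap is exactly zero. They noted that nearly deterministic VAEs escape this rigidity. Theorems 2 and 4(c) show how far that escape goes: an infinite-dimensional class of densities reaches order four, and finite-dimensional rigidity returns beyond it. We know of no earlier sharp coefficients or order barriers for this problem.

Several of our ingredients are known elsewhere. The drift in (6) is that of position-dependent Langevin sampling [22], and each half of (7) is a mirror Langevin step [23]. Deb et al. [8] relate mirror Langevin dynamics to the Sinkhorn algorithm, and Capdeville, Kim and Pal [6] approximate the dynamics by a two-step chain built from Gaussian conditionals. Mulcahy and Pal [16] show that the half-score shift in (7) is the first correction to the entropic Brenier map. These works approximate a diffusion or an entropic coupling, whereas we compare two Gaussian couplings with each other.

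The identity $S\equiv0$ in Theorem 2 reflects a fact from information geometry: the Levi-Civita connection of a Hessian metric is the average of its two dual flat connections [1]. The cancellation for affine layers is the one behind the scaling of Metropolis-adjusted Langevin sampling [18]. The constants in Theorem 1 correspond to the cumulant approximation of negentropy [14].

## 6 Conclusion

For smooth flows and smoothly converging Gaussian encoders, the error of local bits-back coding is governed by one cubic and one quartic form. Isotropic noise cannot remove the cubic form of a nonlinear flow. Optimal transport maps with Hessian noise do remove it, and the quartic form then survives outside a finite-dimensional family.

We have not determined whether that family contains any non-Gaussian density when $d\ge2$. We have also not tracked how the constants grow with dimension and depth, which will decide how much precision can be saved on trained models.

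## References

[1] S. Amari and H. Nagaoka. *Methods of Information Geometry.* AMS, 2000.

[2] B. Arnold and D. Strauss. Bivariate distributions with conditionals in prescribed exponential families. *JRSS B*, 1991.

[3] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.

[4] L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.*, 1990.

[5] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[6] B. Capdeville, Y.-H. Kim and S. Pal. Mirror Langevin diffusions: Convergence rates and Markov chain approximations. arXiv:2607.22892, 2026.

[7] B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.

[8] N. Deb, Y.-H. Kim, S. Pal and G. Schiebinger. Wasserstein mirror gradient flow as the limit of the Sinkhorn algorithm. arXiv:2307.16421, 2023.

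[9] S. Godunov. A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Mat. Sbornik*, 1959.

[10] A. Gritsenko, J. Snoek and T. Salimans. On the relationship between normalising flows and variational- and denoising autoencoders. *ICLR Workshop*, 2019.

[11] J. Ho, E. Lohn and P. Abbeel. Compression with flows via local bits-back coding. *NeurIPS*, 2019.

[12] E. Hoogeboom, J. Peters, R. van den Berg and M. Welling. Integer discrete flows and lossless compression. *NeurIPS*, 2019.

[13] C.-W. Huang, R. Chen, C. Tsirigotis and A. Courville. Convex potential flows. *ICLR*, 2021.

[14] M. Jones and R. Sibson. What is projection pursuit? *JRSS A*, 1987.

[15] F. Kingma, P. Abbeel and J. Ho. Bit-Swap: Recursive bits-back coding for lossless compression with hierarchical latent variables. *ICML*, 2019.

[16] G. Mulcahy and S. Pal. Diffusion approximations to Schrödinger bridges and the convergence of entropic potentials. arXiv:2609.22595, 2026.

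[17] P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.

[18] G. Roberts and J. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *JRSS B*, 1998.

[19] Y. Ruan et al. Improving lossless compression rates via Monte Carlo bits-back coding. *ICML*, 2021.

[20] A. Shekhovtsov, D. Schlesinger and B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022.

[21] J. Townsend, T. Bird and D. Barber. Practical lossless compression with latent variables using bits back coding. *ICLR*, 2019.

[22] T. Xifara, C. Sherlock, S. Livingstone, S. Byrne and M. Girolami. Langevin diffusions and the Metropolis-adjusted Langevin algorithm. *Statist. Probab. Lett.*, 2014.

[23] K. S. Zhang, G. Peyré, J. Fadili and M. Pereyra. Wasserstein control of mirror Langevin Monte Carlo. *COLT*, 2020.

[24] S. Zhang, N. Kang, T. Ryder and Z. Li. iFlow: Numerically invertible flows for efficient lossless compression via a uniform coder. *NeurIPS*, 2021.

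## A Details on the optimal redundancy

### A.1 Tools

Let $\gamma_y=\mathcal N(0,g(y)^{-1})$. For a homogeneous polynomial $F$ of degree $k$, let $\hat F$ be its component in $L^2(\gamma_y)$ orthogonal to all polynomials of lower degree. Orthogonality of Hermite polynomials gives
$$
\mathbb E_{\gamma_y}\hat F^2=k!\,|F|^2,\qquad \hat S(\epsilon)=S(\epsilon)-s\cdot\epsilon,\qquad s=\mathbb E_{\gamma_y}\nabla_\epsilon S. \tag{8}
$$

Put $\psi(t)=e^t-1-t\ge0$. Since $\ell=1-e^{-\ell}+\psi(-\ell)$, we have
$$
R=\mathbb E_Q\psi(-\ell),\qquad \big|\mathbb E_Q[\chi\ell]-(\mathbb E_Q\chi-\mathbb E_P\chi)\big|\le R\sup|\chi| \tag{9}
$$
for every bounded function $\chi$.

Given a vector of variables $\xi$, we write $O_*(\sigma^k)$ for a quantity bounded by $C\sigma^k(1+|\xi|)^C$ for all $\xi$ and all $\sigma\le1$.

**Lemma 7.** *Suppose that every moment of $\xi$ is bounded uniformly in $\sigma$ under both $Q$ and $P$, and that $\ell=O_*(\sigma^k)$ with $k\ge1$. Then $R=\frac12\mathbb E_Q\ell^2+O(\sigma^{3k})$.*

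*Proof.* Where $|\ell|\le1$ we have $|\psi(-\ell)-\ell^2/2|\le|\ell|^3$. By Markov's inequality, the event $|\ell|>1$ has probability $O(\sigma^N)$ for every $N$, under both laws. On that event the difference is at most $e^{-\ell}+3\ell^2$. The first term integrates to $P(|\ell|>1)$, and the second is negligible by Cauchy–Schwarz. ∎

### A.2 Upper bounds

Write $z=f(y)$ and $x=y+\sigma\epsilon$, and take $\xi=(y,\epsilon)$. For the Langevin code, $\xi$ has bounded moments under both laws, because $f$ is bi-Lipschitz and the drifts are tame. Under $Q$, its law converges to $p(y)\gamma_y(\epsilon)$. Expectations of continuous functions of polynomial growth therefore converge too.

**Expansion of $Q$.** Put
$$
w=\log p+\tfrac12\log\det\Lambda=\log\nu\circ f+\tfrac12\log\det g .
$$
With all fields evaluated at $x$,
$$
\log Q=-\tfrac d2\log(2\pi\sigma^2)+w-\frac{D(x,z)}{\sigma^2}+\Lambda(\mathcal Lf,z-f)-\tfrac{\sigma^2}2\Lambda(\mathcal Lf,\mathcal Lf).
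$$
Expanding around $y$ and using (2) gives
$$
\log Q=\log\nu(z)+\log\mathcal N(x;y,\sigma^2g(y)^{-1})+\sigma\big[a\cdot\epsilon-S(\epsilon)\big]+\sigma^2\big[L_0(\epsilon)-T(\epsilon)\big]+O_*(\sigma^3). \tag{10}
$$
Here $a=\nabla w-gJ^{-1}\mathcal Lf$, and $L_0$ is a polynomial of degree at most two whose coefficients are tame in $y$.

We claim that $a-s=gb$. Summing over repeated indices, define
$$
\tau=\nabla\log|\det J|,\qquad m=g^{jk}\Gamma(e_j,e_k),\qquad \delta_k=g^{ij}\partial_ig_{jk}.
$$
Note that $\tau_k=\operatorname{tr}\Gamma(e_k,\cdot)$. The definitions, together with (4), give
$$
\begin{aligned}
\nabla w&=\nabla\log p-\tau+\tfrac12\nabla\log\det g, & J^{-1}\mathcal Lf&=b+\tfrac12m,\\
s&=\tfrac12\nabla\log\det g+\delta-\tfrac12gm-\tau, & 2gb&=\nabla\log p-\delta .
\end{aligned}
$$
Hence $a-s=\nabla\log p-\delta-gb=gb$, as claimed.

**Part (a).** The decoder in (6) satisfies
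$$
\log r=\log\mathcal N(x;y,\sigma^2g(y)^{-1})+\sigma g(b,\epsilon)-\tfrac{\sigma^2}2g(b,b).
$$
Subtracting $\log\nu+\log r$ from (10) leaves
$$
\ell=-\sigma\hat S(\epsilon)+\sigma^2\big[L(\epsilon)-\hat T(\epsilon)\big]+O_*(\sigma^3), \tag{11}
$$
where $L$ again has degree at most two and tame coefficients. Lemma 7 and (8) give $R/\sigma^2\to3\,\mathbb E_p|S|^2$.

For the code (1), the same expansion with $g=I$ and no drifts gives
$$
R/\sigma^2\to\tfrac12\mathbb E_p|\nabla w-s|^2+3\,\mathbb E_p|S|^2 .
$$
This limit is positive. Indeed, if $S\equiv0$ then $s=0$, while $\nabla w=-J^\top f\not\equiv0$.

**Part (b).** Suppose $S\equiv0$. At those $y$ where the quadratic part of $\sigma^2L$ lies between $-g/4$ and $g/4$, multiply $r$ by $e^{\sigma^2L(\epsilon)}$ and renormalize. The result is a Gaussian under which $\epsilon$ has bounded covariance and a mean of polynomial growth in $y$. The logarithm of the normalizing constant is $\sigma^2\kappa(y)+O_*(\sigma^3)$, where $\kappa=\mathbb E_{\gamma_y}L$.

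At all other $y$, leave $r$ unchanged. There $\sigma^2(1+|y|)^C\ge c$, so any $O_*(\sigma^2)$ term is also $O_*(\sigma^3)$. The corrected code thus satisfies, everywhere,
$$
\ell=\sigma^2\big[\kappa(y)-\hat T(\epsilon)\big]+O_*(\sigma^3).
$$
By Lemma 7, $R/\sigma^4\to\frac12\mathbb E_p\kappa^2+12\,\mathbb E_p|T|^2$.

It remains to show that $\kappa=0$. Let $\chi$ be smooth and compactly supported. Taylor expansion under $q$ and the chain rule give
$$
\mathbb E_Q\chi(z)=\mathbb E_p\big[\chi\circ f+\sigma^2\mathcal L(\chi\circ f)\big]+O(\sigma^3)=\mathbb E_P\chi(z)+O(\sigma^3),
$$
because $\mathbb E_p\mathcal L(\chi\circ f)=0$. By (9), $\mathbb E_Q[\chi(z)\ell]=O(\sigma^3)$. Dividing by $\sigma^2$ and taking the limit yields $\mathbb E_p[(\chi\circ f)\kappa]=0$. Since $\chi$ is arbitrary, $\kappa=0$.

**Part (c).** Return to the uncorrected code. By (11) and Lemma 7, $R=O(\sigma^4)$. Write $z=f(x)+\sigma u$, where $u=\Lambda^{-1/2}n+\sigma\mathcal Lf$ and $n$ is standard Gaussian. Then
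$$
\epsilon=-\int_0^1\nabla(f^{-1})\big(f(x)+t\sigma u\big)\,u\,dt,\qquad
\ell=w(x)-w(y)-\tfrac12|n|^2+\tfrac12g_y\big(\epsilon-\sigma b(y),\epsilon-\sigma b(y)\big).
$$
So $e(\sigma,x)=\mathbb E_n\ell$ is smooth up to $\sigma=0$. Its derivatives grow polynomially in $x$, uniformly for $\sigma\le1$.

Taylor expansion under $r$, in which the odd terms have mean zero, gives
$$
\mathbb E_P\chi(x)=\mathbb E_p[\chi+\sigma^2\mathcal L\chi]+O(\sigma^4)=\mathbb E_Q\chi(x)+O(\sigma^4).
$$
By (9), $\mathbb E_p[\chi\,e(\sigma,\cdot)]=O(\sigma^4)$ for every smooth compactly supported $\chi$. The Taylor coefficients of $e$ in $\sigma$ therefore vanish through order three. Taylor's theorem now gives (c).

### A.3 Lower bounds

The integrand in $R=\mathbb E_Q\psi(-\ell)$ is nonnegative, so we may discard any part of the domain. Fix $\rho>0$. For small $\sigma$, the map $f_\sigma$ is injective on the ball $|y|\le\rho$, being $C^1$-close there to a bi-Lipschitz map. Substitute
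$$
z=f_\sigma(y),\qquad x=y+\sigma\epsilon,\qquad |y|,|\epsilon|\le\rho .
$$
In these variables the density of $Q$ converges uniformly to $p(y)\gamma_y(\epsilon)$.

Whatever the decoder, $\log P$ is a polynomial of degree two in $\epsilon$. Taylor expansion of $\log Q$ therefore gives, uniformly,
$$
-\ell=W_\sigma(\epsilon)+O(\sigma^3),\qquad W_\sigma=\sigma S_\sigma+\sigma^2T_\sigma+(\text{a polynomial of degree at most }2). \tag{12}
$$
Here $S_\sigma$ and $T_\sigma$ are the forms (3) of $(f_\sigma,\Lambda_\sigma)$, and they converge to $S$ and $T$.

Let $(k,F)$ be $(1,S)$ or $(2,T)$. Fix $y$, and let $I_\sigma(y)$ be the integral over $\epsilon$ of $\psi(-\ell)$ against the density of $Q$. Choose a subsequence that attains $\liminf\sigma^{-2k}I_\sigma(y)$, which we may assume finite.

A polynomial of degree at most four on the ball has modulus at least half its supremum on a set whose measure is bounded below. Also $\psi(t)\ge c\min(t^2,|t|)$. It follows that $\sup|W_\sigma|=O(\sigma^k)$. Along a further subsequence, $\sigma^{-k}W_\sigma$ converges to $F+H$ with $\deg H<k+2$. Consequently
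$$
\liminf_{\sigma\to0}\sigma^{-2k}I_\sigma(y)\ \ge\ \frac{p(y)}2\min_{\deg H<k+2}\int_{|\epsilon|\le\rho}(F+H)^2\,d\gamma_y .
$$

The minimum is a least-squares problem whose Gram matrix has a nonsingular limit as $\rho\to\infty$. By (8), it increases to $(k+2)!\,|F|^2$. Fatou's lemma in $y$, followed by monotone convergence in $\rho$, gives
$$
\liminf_{\sigma\to0} R/\sigma^{2k}\ge\tfrac12(k+2)!\,\mathbb E_p|F|^2 .
$$
This completes the proof of Theorem 1. ∎

## B Details on the concrete codes

### B.1 Existence of the flow in Theorem 2

By Brenier's theorem [3], the gradient of a convex function $\varphi$ carries $p$ to $\nu$. We use two theorems of Caffarelli.

1. The Brenier map from $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{c_1/c_2}$-Lipschitz if $\nabla^2V_1\preceq c_1I$ and $\nabla^2V_2\succeq c_2I\succ0$ [5].
2. Suppose a function on the unit ball has Hessian between two positive multiples of $I$ and a Hölder continuous Hessian determinant. Then its Hessian is Hölder continuous on the half ball, with a bound depending only on these data [4].

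The first theorem, applied in both directions, gives $\sqrt\alpha\,I\preceq\nabla^2\varphi\preceq\sqrt\beta\,I$. The function $\varphi$ solves
$$
\log\det\nabla^2\varphi=-V+\tfrac12|\nabla\varphi|^2+\text{const},
$$
and the right side has gradient $O(1+|x|)$.

Rescale the ball of radius $1/(1+|x_0|)$ around $x_0$ to unit size, preserving the Hessian. The second theorem then applies with constants independent of $x_0$. Differentiating the equation and applying Schauder estimates repeatedly bounds each higher derivative of $\varphi$ at $x_0$ by a power of $1+|x_0|$, since $V$ is tame. So $\nabla\varphi$ is a flow. ∎

### B.2 Proof of Theorem 3

Put $\epsilon_i=(z_{i-1}-f_i^{-1}(z_i))/\sigma$, and let $\xi$ list all the $z_i$ and $\epsilon_i$. Before discretization, the log-ratio of the two laws telescopes into $\sum_i\ell_i$, where
$$
\ell_i=\log\frac{p_{i-1}(z_{i-1})\,q_i(z_i|z_{i-1})}{p_i(z_i)\,r_i(z_{i-1}|z_i)} .
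$$
Each $\log p_i$ is tame. This is the only property of the prior used in deriving (11), and the fixed coordinates enter that derivation as tame parameters. Hence $\ell_i=O_*(\sigma^2)$ for a transport layer.

For an affine layer, write $x=z_{i-1}$, $y=f_i^{-1}(z_i)$ and $U=\log p_{i-1}$, and take gradients in the moving coordinates. The Jacobian factors cancel, leaving
$$
\ell_i=U(x)-U(y)+\tfrac12(y-x)\cdot\big(\nabla U(x)+\nabla U(y)\big)-\tfrac{\sigma^2}8\big(|\nabla U(x)|^2-|\nabla U(y)|^2\big).
$$
The first three terms are the error of the trapezoid rule on a segment of length $\sigma|\epsilon_i|$. They are $O_*(\sigma^3)$, and so is the last term.

Now discretize. Every one-dimensional conditional has variance $t^2\ge c\sigma^2$. Poisson summation gives, for every mean $\mu$,
$$
\Big|h\sum_{n\in\mathbb Z}\mathcal N(nh;\mu,t^2)-1\Big|\le2\sum_{j\ge1}e^{-2\pi^2j^2t^2/h^2}.
$$
This is $O(h^3)$ once $C_0$ is large enough.

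Because $f^{-1}$ and $\log p_0$ are tame, $p_0$ is a Schwartz function, as is $\nu$. Their grid sums, multiplied by $h^d$, are therefore also $1+O(h^3)$. The powers of $h$ in the two discrete laws agree, so the discrete log-ratio is $\sum_i\ell_i+O(h^3)$.

Under either law, $|\xi|$ is bounded by a polynomial in the starting point and the standardized noises. These have uniformly bounded moments, since $t\ge h$ for small $h$. Lemma 7 gives $R=O(\sigma^4)$ in general, and $R=O(\sigma^6)$ when all layers are affine. ∎

## C Details on the limits

### C.1 Isotropic decoders: Theorem 4(a)

With decoder covariance $\sigma^2I$, the quadratic part of $W_\sigma$ in (12) converges to $\frac12(g-I)(\epsilon,\epsilon)$. If $g\ne I$ somewhere, the argument of Appendix A.3 shows that $R$ stays bounded away from zero. By Theorem 1(a), it remains to prove that $g=I$ and $S\equiv0$ force $f$ to be affine.

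Write $\Gamma_{ijk}=(J^{-1}\partial_j\partial_kf)_i$ and $A_{ijkl}=(J^{-1}\partial_j\partial_k\partial_lf)_i$. Then
$$
\partial_l\Gamma_{ijk}=A_{ijkl}-\Gamma_{iln}\Gamma_{njk}. \tag{13}
$$
By (4), our hypothesis is that $v\cdot\Gamma(v,v)=0$ for all $v$.

**A nonzero $\Gamma$ decays slowly.** Differentiating the hypothesis along $u$ gives
$$
A(v;v,v,u)=v\cdot\Gamma\big(u,\Gamma(v,v)\big).
$$
The left side determines $A$ linearly. To see this, suppose it vanishes for all $u$ and $v$. Differentiating $A(v;v,v,v)=0$ in $v$ gives $A(u;v,v,v)=0$, so $A=0$ by symmetry in the last three slots.

Hence $|A|\le C|\Gamma|^2$, and (13) gives $|\nabla\Gamma|\le C|\Gamma|^2$. The function $1/|\Gamma|$ thus has bounded gradient wherever it is finite. If $f$ is not affine, it follows that
$$
|\Gamma(x)|\ge\frac c{1+|x|}\qquad\text{for all }x. \tag{14}
$$

**A power of the determinant is subharmonic.** Polarizing the hypothesis gives $\Gamma_{ijk}+\Gamma_{jki}+\Gamma_{kij}=0$. Let $\tau_k=\Gamma_{iik}=\partial_k\log|\det J|$. Taking a trace of this identity, and separately contracting it with $\Gamma_{ijk}$, gives
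$$
\Gamma_{ijj}=-2\tau_i,\qquad\Gamma_{ijk}\Gamma_{kij}=-\tfrac12|\Gamma|^2 .
$$
By (13),
$$
-3\operatorname{div}\tau=\partial_i\Gamma_{ijj}-\partial_j\Gamma_{iij}=2|\tau|^2-\tfrac12|\Gamma|^2 .
$$
So $\Phi=|\det J|^{2/3}$ satisfies
$$
\Delta\Phi=\tfrac29\Phi\,\big(3\operatorname{div}\tau+2|\tau|^2\big)=\tfrac19\Phi\,|\Gamma|^2 .
$$

Since $\Phi$ is bounded below, (14) gives $\Delta\Phi\ge c(1+|x|)^{-2}$. By the divergence theorem, the mean of $\Phi$ over the sphere of radius $t\ge1$ has derivative at least $c'/t$. That mean is then unbounded, which contradicts the boundedness of $J$. ∎

### C.2 Two coupling layers: Theorem 4(b)

Let $\theta$ be smooth, with $\theta(t)=0$ for $t\le-1$ and $\theta(t)=t$ for $t\ge1$. Let $f=f_2\circ f_1$, where
$$
f_1(x)=\big(x_1,\ x_2+2\theta(x_1)\big),\qquad f_2(x)=\big(x_1+2\theta(x_2),\ x_2\big).
$$
By Theorem 1(a), it suffices to show that no noise metric has $S\equiv0$. Suppose that $g$ does.

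The flow is affine on each of four open sectors:
$$
\begin{aligned}
\Omega_{00}&=\{x_1<-1,\ x_2<-1\}, &\Omega_{01}&=\{x_1<-1,\ x_2>1\},\\
\Omega_{10}&=\{x_1>1,\ 2x_1+x_2<-1\}, &\Omega_{11}&=\{x_1>1,\ 2x_1+x_2>1\}.
\end{aligned}
$$
Within a sector the curves (5) are straight lines, so $g_x(y-x,y-x)=g_y(y-x,y-x)$. The right side is quadratic in $x$. Differentiating twice in $y$ shows that $g_x$ is a polynomial in $x$. Being bounded on a sector, it is constant there.

Adjacent sectors are separated by half-strips. Far along each strip, $f$ is a shear $x\mapsto x+2\theta(n\cdot x)u$ with $n\cdot u=0$, followed by an affine map. There (5) says that $x+\theta(n\cdot x)u$ moves at constant velocity. A solution with $n\cdot\dot x>0$ that starts far enough out crosses the strip, and its velocity is multiplied by $M=I-un^\top$.

| Crossing | $u$ | $n$ | $M$ |
|---|---|---|---|
| $\Omega_{00}\to\Omega_{10}$ and $\Omega_{01}\to\Omega_{11}$ | $(0,1)$ | $(1,0)$ | $M_1=\left(\begin{smallmatrix}1&0\\-1&1\end{smallmatrix}\right)$ |
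| $\Omega_{00}\to\Omega_{01}$ | $(1,0)$ | $(0,1)$ | $M_2=\left(\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\right)$ |
| $\Omega_{10}\to\Omega_{11}$ | $(1,-2)$ | $(2,1)$ | $M_3=\left(\begin{smallmatrix}-1&-1\\4&3\end{smallmatrix}\right)$ |

Since $g(\dot x,\dot x)$ is conserved for a half-plane of initial velocities, each $M$ is an isometry between the constant metrics on its two sides. Compare the two routes from $\Omega_{00}$ to $\Omega_{11}$. The metric on $\Omega_{00}$ must be preserved by
$$
(M_1M_2)^{-1}M_3M_1=\begin{pmatrix}1&1\\1&2\end{pmatrix}.
$$
This matrix has an eigenvalue greater than one, so it preserves no positive definite form. ∎

### C.3 The fourth-order barrier: Theorem 4(c)

By Theorem 1, $S\equiv0$ and $T\equiv0$. By (2), the tensors $\partial_x^3D$ and $\partial_x^4D$ then vanish on the graph $z=f(x)$. Differentiating $\partial_x^3D(x,f(x))=0$ along the graph shows that $\partial_z\partial_x^3D$ vanishes there as well. Since $\partial_zD=\Lambda(z-f)$, this says that
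$$
\Lambda f'''+3\Lambda'f''+3\Lambda''f'=0 \tag{15}
$$
in every direction $v$.

The tensor $\partial_x^3D$ is quadratic in $z$, and it vanishes at $z=f(x)$ together with its $z$-gradient. Therefore
$$
\partial_x^3D(x,z)=\tfrac12(\partial^3\Lambda)\big(z-f(x),\,z-f(x)\big).
$$
Differentiate twice more in $x$ and set $z=f(x)$:
$$
\partial_x^5D\,[v_1,\dots,v_5]=(\partial_{v_1}\partial_{v_2}\partial_{v_3}\Lambda)(Jv_4,Jv_5).
$$
The left side is symmetric in all five arguments. By polarization, the whole tensor $\partial^3\Lambda$ is determined by $J$ and the diagonal values $\Lambda'''(f',f')$.

We now compute these values. Differentiating $2S(v)=0$ along $v$ gives
$$
\Lambda''(f',f')+3\Lambda'(f',f'')+\Lambda(f'',f'')+\Lambda(f',f''')=0 .
$$
Subtracting this from the inner product of (15) with $f'$ leaves $2\Lambda''(f',f')=\Lambda(f'',f'')$. Differentiate once more and eliminate $f'''$ using (15):
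$$
\Lambda'''(f',f')=-5\Lambda''(f',f'')-\tfrac52\Lambda'(f'',f''). \tag{16}
$$

Let $Y(x)$ list the derivatives of $f$ and $\Lambda$ of order at most two. Equations (15) and (16) express all third derivatives in terms of $Y$. Thus $\nabla Y=G(Y)$, where $G$ is a rational map that depends only on $d$ and is regular wherever $J$ and $\Lambda$ are invertible.

Along each ray $x_0+tv$, the vector $Y$ solves the analytic equation $\dot Y=G(Y)v$. By uniqueness of solutions, $Y(0)$ determines $Y$ everywhere. By analytic dependence on the parameter $v$, the function $Y$ is real-analytic near every $x_0$.

Finally, let $d=1$. By (4), $S\equiv0$ forces $g$ to be a constant multiple of $|f'|$. Rescaling $g$ only rescales $T$, and replacing $f$ by $-f$ does not change it. Theorem 2 then shows that $T\equiv0$ forces $f$ to be affine. ∎

### C.4 Codes that ignore the prior: Proposition 6

Let $Q_\pm$ be the encoder's laws for the two priors, and let $\ell_\pm$ be the log-ratios. We may assume that $r(x|z)>0$ whenever $q(z|x)>0$, since otherwise both redundancies are infinite.

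The kernels cancel in the difference of the log-ratios, and the grid normalizations are $1+O(h^3)$. Hence
$$
\ell_+-\ell_-=2\big(f(x)-z\big)+O(h^3).
$$

Choose a compact interval on which $f'$ stays at distance at least $2c_1>0$ from the integers. By the mean value theorem, one of any two consecutive grid points $x$ in this interval has $f(x)$ at distance at least $c_1h$ from $h\mathbb Z$.

For such $x$, every $z$ in the support of $q(\cdot|x)$ has $\max|\ell_\pm|\ge c_1h/2$ once $h$ is small. Therefore
$$
\psi(-\ell_+)+\psi(-\ell_-)\ge c_2h^2 .
$$
There are at least $c_3/h$ such points $x$, and at each of them $Q_\pm(x,z)\ge c_4h\,q(z|x)$. Summing over them in $R_\pm\ge\mathbb E_{Q_\pm}\psi(-\ell_\pm)$ gives $R_++R_-\ge c_2c_3c_4h^2$. ∎
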